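# Cascades of Orthogonalization Methods: Steepest Descent Preconditioned by Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative solver can precondition another one, and this nesting can be repeated to any depth. We ask whether nesting alone improves the order of convergence. In the cascade studied here, every level performs exact line searches along directions supplied by $m\ge2$ steps of the level below. The lowest level is a one-step minimizing method such as steepest descent. On its own it needs, in the worst case, of order $\kappa$ matrix-vector products per digit, where $\kappa$ is the condition number.

For symmetric positive definite matrices and $m=2$ we prove that the cascade needs $O(\kappa^{0.99})$ products per digit. For positive real matrices whose field of values lies in a fixed sector of half-angle less than $\pi/2$, the minimal residual cascade needs $O(\kappa^p)$ products per digit. Here $p<1$ depends only on $m$ and the sector, and the sector condition cannot be dropped. The method uses no spectral information. The results hold in exact arithmetic, and the exponents are not claimed to be sharp.

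**Key words.** orthogonalization methods, step-dependent preconditioning, nested iterations, steepest descent, positive real matrices.

**AMS subject classification.** 65F10, 65F08

## 1. Background.

Consider a linear system

$$Ax=b \tag{1}$$

with a non-singular matrix $A\in\mathbb R^{n\times n}$. The residuals of approximations $x$ and $\tilde x$ are written $r=Ax-b$ and $\tilde r=A\tilde x-b$.

In his report on orthogonalization methods, Weiss [18, section 5.4] observes that the inner iteration of a preconditioned method may have an inner iteration of its own. He calls the result a cascade. His convergence theorem applies to each level separately, but it does not say what the levels achieve together. This suggests a question.

*If a slowly converging method is preconditioned only by copies of itself, does the order of convergence improve?*

We show that it does for minimizing methods with one search direction, under assumptions (4) and (5) below.

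### 1.1. Methods with one search direction.

Given $\tilde x$ and a direction $q\neq0$, an orthogonalization step computes

$$x=\tilde x+\gamma q,\qquad r^TZq=0. \tag{2}$$

Throughout, $Z$ is constant and $ZA^{-1}$ is symmetric and positive definite. We write

$$\langle y,w\rangle=y^TZA^{-1}w,\qquad \|y\|^2=\langle y,y\rangle . \tag{3}$$

Then (2) is an exact line search for $\|r\|$.

The basic method uses $q=P\tilde r$ with a fixed matrix $P$. Put $B=AP$ and $\|y\|_B^2=\langle y,By\rangle$. By a *product* we mean one application of $B$. We assume that there are $\mu,L>0$ and $\tau\ge0$ such that, for all $y$ and $w$,

$$\mu\|y\|^2\le\|y\|_B^2,\qquad \|By\|^2\le L\|y\|_B^2, \tag{4}$$

$$|\langle y,Bw\rangle-\langle w,By\rangle|\le2\tau\|y\|_B\|w\|_B . \tag{5}$$

We set $\kappa=L/\mu$, which is at least 1. Condition (5) places the field of values of $B$ in the sector $|\arg\lambda|\le\arctan\tau$. Normality is not assumed.

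With respect to the inner product belonging to $\|\cdot\|_B$, the form $\langle y,Bw\rangle$ is represented by $I+T$, where $T$ is skew-adjoint with norm at most $\tau$. As in [18, Lemma 3], this gives

$$|\langle y,Bw\rangle|\le\sqrt{1+\tau^2}\,\|y\|_B\|w\|_B . \tag{6}$$

Table 1 lists three instances. The third can be implemented without $A^{-T}$ by [18, Theorem 5].

| basic method | $Z$ | $P$ | assumption | $\tau$ | $\kappa$ |
|---|---|---|---|---|---|
| steepest descent | $I$ | $I$ | $A$ sym., pos. def. | $0$ | $\operatorname{cond}(A)$ |
| minimal residual | $A$ | $I$ | $M$ pos. def. | $\rho(M^{-1}R)$ | $(1+\tau^2)\operatorname{cond}(M)$ |
| minimal error | $A^{-T}$ | $A^T$ | $A$ non-singular | $0$ | $\operatorname{cond}(A)^2$ |

TABLE 1. *Admissible constants. $M$ and $R$ are the symmetric and skew-symmetric parts of $A$, and $\rho$ is the spectral radius.*

### 1.2. Earlier work.

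One basic step multiplies $\|r\|^2$ by at most $1-1/\kappa$; see Starke [16] for the nonsymmetric case. For steepest descent the resulting order $\kappa$ is attained [1].

Inner-outer iterations were developed by Axelsson and Vassilevski [3], Saad [13], and van der Vorst and Vuik [17]. Their analysis usually starts from a hypothesis on the inner solver, such as closeness to a fixed preconditioner [11] or a prescribed residual reduction [9]. Knyazev and Lashuk [10] showed that conjugate gradients can be as slow as steepest descent when only a condition number bound for the variable preconditioner is known. Recursive Krylov cycles in multigrid [12] rely on coarse grids.

A line search along the displacement of two steepest descent steps goes back to Forsythe and Motzkin [6]; see also the method of parallel tangents [14]. This is the first level of the cascade below. Recursively constructed step sizes are known to accelerate gradient descent [2, 8], and semi-iterative methods can exploit a sector [5]. In both cases the coefficients are prescribed from a priori information. In a cascade they all come from line searches and depend nonlinearly on the residual. We know of no earlier bound of smaller order than $\kappa$ for such a cascade.

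## 2. The cascade.

DEFINITION 1. *Fix an integer $m\ge2$. A call of depth $d$ with starting point $\tilde x$ returns the result of the step (2) with the following direction.*

- *If $d=0$, then $q=P\tilde r$.*
- *If $d\ge1$, put $x_0=\tilde x$. For $i=1,\dots,m$ let $x_i$ be returned by a call of depth $d-1$ with starting point $x_{i-1}$. Then $q=x_m-\tilde x$.*

*The whole process stops if a residual vanishes.*

Thus the direction at depth $d$ is obtained by applying $m$ steps of depth $d-1$ to the defect equation $Aq=-\tilde r$. If the process stops, the system is solved and all convergence estimates are trivial. We therefore assume that no residual vanishes.

### 2.1. Work and storage.

For $d\ge1$ the vector $Aq=r_m-\tilde r$ is already known. Hence a call of depth $d$ needs $m^d$ products, fewer than $2m^d$ line searches, and $O(d+1)$ stored vectors.

The depth need not be chosen in advance, because a call of depth $d+1$ begins with a call of depth $d$ from the same point. The residual norms, taken in the order in which they are computed, never increase.

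### 2.2. Gain, step length and mean residual.

For any call let $z=\tilde r-r$. Since $\langle r,z\rangle=0$, its *gain* is

$$g=\|\tilde r\|^2-\|r\|^2=\|z\|^2=\langle\tilde r,z\rangle . \tag{7}$$

At depth 0, (4) gives

$$z=hB\tilde r,\qquad h=\frac{\|\tilde r\|_B^2}{\|B\tilde r\|^2}\ge\frac1L,\qquad g=h\|\tilde r\|_B^2\ge\frac{\|\tilde r\|^2}{\kappa}. \tag{8}$$

We call $h$ the *step length* and $y=\tilde r$ the *mean residual* of this call.

Now let $d\ge1$. A subscript $i$ refers to the $i$-th inner call, which leads from $r_{i-1}$ to $r_i$, with $r_0=\tilde r$. Put

$$z'=\sum_i z_i,\quad g'=\sum_i g_i,\quad h'=\sum_i h_i,\quad \pi_i=\frac{h_i}{h'},\quad \xi_i=\frac{g_i}{g'} .$$

The line search gives $z=\omega z'$ with $\omega=\langle\tilde r,z'\rangle/\|z'\|^2$. Moreover,

$$0<g'=\|\tilde r\|^2-\|\tilde r-z'\|^2=(2\omega-1)\|z'\|^2 .$$

Hence $t=1-1/\omega$ lies in $(-1,1)$, and

$$z=\frac{z'}{1-t},\qquad g=\frac{g'}{1-t^2}. \tag{9}$$

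We define the step length and the mean residual recursively by

$$h=\frac{h'}{1-t},\qquad y=\sum_i\pi_iy_i . \tag{10}$$

By induction, every call has $g>0$, $h>0$ and

$$z=hBy . \tag{11}$$

Two further numbers describe the position of $y$ relative to the segment from $\tilde r$ to $r$:

$$s=\frac{\langle y,z\rangle}{g}=\frac{h\|y\|_B^2}{g},\qquad v=\frac1g\left\|y-\frac{\tilde r+r}{2}\right\|^2 . \tag{12}$$

At depth 0 we have $s=1$ and $v=\frac14$. In general $\langle\tilde r-y,z\rangle=(1-s)g$ by (7). Expanding $vg=\|(\tilde r-y)-z/2\|^2$ and using the Cauchy–Schwarz inequality, we obtain

$$\|\tilde r-y\|^2+sg=\left(v+\tfrac34\right)g,\qquad \left(s-\tfrac12\right)^2\le v . \tag{13}$$

## 3. Geometric properties.

The estimates of this section all come from one inequality. Sums over $j<i$ run over all pairs $1\le j<i\le m$.

LEMMA 2. *Every call of positive depth satisfies*

$$\|\tilde r-y\|^2\le\sum_i\pi_i\|r_{i-1}-y_i\|^2+\sum_{j<i}\pi_ig_j-2h'\sum_{j<i}\pi_i\pi_j\langle y_i,By_j\rangle . \tag{14}$$

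*Proof.* Fix $i$. By (7) and (11),

$$\|\tilde r\|^2-\|r_{i-1}\|^2=\sum_{j=1}^{i-1}g_j,\qquad \tilde r-r_{i-1}=\sum_{j=1}^{i-1}h_jBy_j .$$

Therefore

$$\|\tilde r-y_i\|^2=\|r_{i-1}-y_i\|^2+\sum_{j=1}^{i-1}\left(g_j-2h_j\langle y_i,By_j\rangle\right).$$

Multiply by $\pi_i$, sum over $i$, and use the convexity of the squared norm. $\square$

LEMMA 3. *Let $K=1.84\sqrt{1+\tau^2}$. Every call, whatever its depth, satisfies*

$$\|\tilde r-y\|\le K\sqrt g,\qquad 0\le s\le1+K,\qquad v\le\left(K+\tfrac12\right)^2 . \tag{15}$$

*Proof.* The first inequality implies the other two, because $(1-s)g=\langle\tilde r-y,z\rangle$ and $\|z\|=\sqrt g$. It is trivial at depth 0.

Suppose that (15) holds for the inner calls. Since $1.84^2\ge2.84/0.84\ge(K+1)/(K-1)$, we have

$$(1+\tau^2)(1+K)^2\le K^2(K^2-1).$$

Also $h_i\|y_i\|_B^2=s_ig_i\le(1+K)g_i$. With (6) this gives

$$\begin{aligned}2h'\pi_i\pi_j|\langle y_i,By_j\rangle|&\le2\sqrt{1+\tau^2}\,(1+K)\sqrt{\pi_i\pi_jg_ig_j}\\&\le(K^2-1)\pi_ig_j+K^2\pi_jg_i .\end{aligned}$$

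Inserting this into (14) yields

$$\|\tilde r-y\|^2\le K^2\Big(\sum_i\pi_ig_i+\sum_{j<i}(\pi_ig_j+\pi_jg_i)\Big)=K^2g'\le K^2g .\qquad\square$$

By (11) and (15), a whole call acts like one step of length $h$ whose direction is evaluated at a nearby point. This resembles the extragradient description of inexact proximal steps by Solodov and Svaiter [15].

The next lemma shows how $s$ and $v$ pass from one level to the next. Put

$$V=\sum_i\pi_i\xi_iv_i,\qquad\delta=\frac14\sum_{j<i}(3\pi_j\xi_i-\pi_i\xi_j),\qquad\vartheta=\frac{h'}{g'}\sum_{j<i}\pi_i\pi_j\|y_i-y_j\|_B^2 .$$

LEMMA 4. *Every call of positive depth satisfies*

$$s=(1+t)\Big(\sum_i\xi_is_i-\vartheta\Big), \tag{16}$$

$$v\le V-\delta+ts+2\tau\sqrt{(1+K)\vartheta}. \tag{17}$$

*Proof.* By (9), (10) and (12),

$$h'\|y\|_B^2=(1-t)sg=\frac{sg'}{1+t}.$$

The variance identity

$$\|y\|_B^2=\sum_i\pi_i\|y_i\|_B^2-\sum_{j<i}\pi_i\pi_j\|y_i-y_j\|_B^2$$

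now gives (16). Expanding $\|y\|_B^2$ directly gives

$$(1-t)sg=\sum_i\pi_is_ig_i+h'\sum_{j<i}\pi_i\pi_j\left(\langle y_i,By_j\rangle+\langle y_j,By_i\rangle\right).$$

Add this to (14), and apply (13) to the call and to its inner calls. The result is

$$\left(v+\tfrac34-ts\right)g\le g'\Big(V+\tfrac34\sum_i\pi_i\xi_i+\sum_{j<i}\pi_i\xi_j\Big)+\Omega , \tag{18}$$

where

$$\Omega=h'\sum_{j<i}\pi_i\pi_j\left(\langle y_j,By_i\rangle-\langle y_i,By_j\rangle\right).$$

Each bracket in $\Omega$ is unchanged when $y_i$ is replaced by $y_i-y_j$. By (5) it is therefore at most $2\tau\|y_j\|_B\|y_i-y_j\|_B$. The Cauchy–Schwarz inequality and (15) give

$$\Omega\le2\tau\Big(\sum_js_jg_j\Big)^{1/2}(\vartheta g')^{1/2}\le2\tau g'\sqrt{(1+K)\vartheta}.$$

The factor multiplying $g'$ in (18) is nonnegative. It equals $V+\frac34-\delta$, because $\sum_{i,j}\pi_i\xi_j=1$. Since $g'\le g$, division by $g$ proves (17). $\square$

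Inequality (17) explains the acceleration. Let $\tau=0$, and suppose that a line search achieves nothing, so that $t=0$. Suppose also that the inner calls have equal gains and equal step lengths. Then $\delta=(m-1)/(4m)\ge\frac18$, and $v$ lies at least $\frac18$ below the mean of the $v_i$.

As $v$ is bounded and nonnegative, this cannot continue over many levels. So either line searches produce additional gain or the inner calls are unequal. In the second case, a sum of gains or of step lengths exceeds $m$ times its geometric mean. The next section turns both effects into growth.

## 4. Convergence.

A bar denotes the arithmetic mean over the $m$ inner calls.

LEMMA 5. *There are $N,\varepsilon>0$, depending only on $\tau$ and with $2^{N+1}\ge4e(1+K)$, that have the following property. A number $\phi\ge0$ can be assigned to every call, with $\phi\le1$ at depth 0, such that*

$$\Lambda=N\ln g+\ln h-\phi$$

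*satisfies, at every positive depth,*

$$\Lambda\ge\bar\Lambda+(N+1)\ln m+\varepsilon . \tag{19}$$

*For $\tau=0$ and $m=2$ one may take $N=10$ and $\varepsilon=5/64$.*

*Proof.* Put

$$H(\pi)=\frac1m\sum_i\ln\frac1{m\pi_i},\qquad\alpha=\sum_i\left|\pi_i-\tfrac1m\right|,\qquad\beta=\sum_i\left|\xi_i-\tfrac1m\right| .$$

Pinsker's inequality [4] states that $\sum_i u_i\ln(u_i/w_i)\ge\frac12\left(\sum_i|u_i-w_i|\right)^2$ for probability vectors $u$ and $w$. Hence $H(\pi)\ge\alpha^2/2$ and $H(\xi)\ge\beta^2/2$.

By (9) and (10) we have $\ln g\ge\ln g'+t^2$ and $\ln h\ge\ln h'+t$. So the excess $E=\Lambda-\bar\Lambda-(N+1)\ln m$ satisfies

$$E\ge Nt^2+\tfrac N2\beta^2+t+H(\pi)+\bar\phi-\phi . \tag{20}$$

*The general case.* Let

$$c=16\tau^2(1+K),\qquad C=(1+c)(1+K)^2,\qquad\eta=\frac1{16C^2},\qquad N=\frac{96}{\eta},$$

and set $\phi=\eta(v+cs)$. At depth 0 we have $\phi\le\eta C\le1$. Also $2^{N+1}\ge N\ge4e(1+K)$.

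The quantity $V-\delta$ is a bilinear form in $\pi$ and $\xi$. By (15) its coefficients have modulus at most $(K+\frac12)^2$. At $\pi_i=\xi_i=1/m$ its value is $\bar v/m-(m-1)/(4m)\le\bar v-\frac18$. Furthermore, $2\tau\sqrt{(1+K)\vartheta}\le\frac1{16}+c\vartheta$. Thus (17) gives

$$v\le\bar v-\tfrac1{16}+c\vartheta+\left(K+\tfrac12\right)^2(\alpha+\beta)+(1+K)|t| .$$

The second factor in (16) lies in $[0,1+K]$, so

$$s\le\bar s-\vartheta+(1+K)(\beta+|t|).$$

In $v+cs$ the terms containing $\vartheta$ cancel, and we obtain

$$\bar\phi-\phi\ge\frac\eta{16}-\eta C(\alpha+\beta+|t|).$$

Insert this into (20) and use $\eta C\le1$. Then

$$\begin{aligned}E&\ge\frac\eta{16}+\left(\tfrac12\alpha^2-\eta C\alpha\right)+\left(Nt^2-2|t|\right)+\left(\tfrac N2\beta^2-\beta\right)\\&\ge\frac\eta{16}-\frac\eta{32}-\frac1N-\frac1{2N}=\frac\eta{64}.\end{aligned}$$

This is (19) with $\varepsilon=\eta/64$.

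*The case $\tau=0$, $m=2$.* Here $K=1.84$ and $v\le2.34^2<\frac{11}2$. Take $N=10$ and $\phi=\frac{19}{20}v$. The conditions on $N$ and on depth 0 are then satisfied. By (13),

$$ts\le\tfrac t2+|t|\sqrt v\le\tfrac t2+\tfrac v{20}+5t^2 .$$

Hence (17) gives $\phi\le V-\delta+\frac t2+5t^2$, and (20) becomes

$$E\ge\left(5t^2+\tfrac t2\right)+5\beta^2+H(\pi)+\delta-\sum_{i=1}^2\left(\pi_i\xi_i-\tfrac{19}{40}\right)v_i . \tag{21}$$

The first bracket is at least $-\frac1{80}$. The $\pi_i$ are the numbers $(1\pm\alpha)/2$, and the $\xi_i$ are $(1\pm\beta)/2$. Therefore $H(\pi)=-\frac12\ln(1-\alpha^2)$ and

$$\delta\ge\frac{3(1-\alpha)(1-\beta)-(1+\alpha)(1+\beta)}{16}\ge\frac18-\frac{\alpha+\beta}4 .$$

Since $\pi_1\xi_1\pi_2\xi_2\le\frac1{16}$, at most one term of the sum in (21) is positive. Also $\pi_i\xi_i\le(1+\alpha+2\beta)/4$. Consequently

$$E\ge\frac9{80}+H(\pi)-\frac\alpha4+5\beta^2-\frac\beta4-\frac{11}8\max\left(0,\ \alpha+2\beta-\frac9{10}\right). \tag{22}$$

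If the maximum is zero, then $H(\pi)\ge\alpha^2/2$ gives

$$E\ge\frac9{80}-\frac1{32}-\frac1{320}=\frac5{64}.$$

Otherwise (22) reads

$$E\ge1.35+f(\alpha)+5\beta^2-3\beta,\qquad f(\alpha)=-\tfrac12\ln(1-\alpha^2)-\tfrac{13}8\alpha .$$

On $[0,1)$ we have $f''\ge1$. Moreover $f(\frac34)>-0.8055$ and $f'(\frac34)=\frac5{56}$. Thus

$$f\ge f(\tfrac34)-\tfrac12f'(\tfrac34)^2>-0.81 .$$

It follows that $E\ge1.35-0.81-0.45=0.09>\frac5{64}$. $\square$

THEOREM 6. *Let $ZA^{-1}$ be symmetric and positive definite, let (4) and (5) hold, and let $m\ge2$. There is a number $\Gamma>m$, depending only on $m$ and $\tau$, such that every call of depth $d$ satisfies*

$$\|r\|^2\le\left(1+\min\left\{\frac{\Gamma^d}{2\kappa},\ \frac1{14(1+\tau^2)}\right\}\right)^{-1}\|\tilde r\|^2 . \tag{23}$$

*For $\tau=0$ and $m=2$ one may take $\Gamma=2e^{5/704}$.*

*Proof.* Put $\Gamma=me^{\varepsilon/(N+1)}$, with $N$ and $\varepsilon$ from Lemma 5. As $\|\tilde r\|^2=\|r\|^2+g$, we have to bound $g/\|r\|^2$ from below.

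If $g\ge\|\tilde r\|^2/(4K^2)$, then (23) follows from $4K^2\le14(1+\tau^2)$.

Otherwise (15) gives $\|y\|\ge\|\tilde r\|/2\ge\|r\|/2$. By (4), (12) and (15),

$$h=\frac{sg}{\|y\|_B^2}\le\frac{4(1+K)\,g}{\mu\|r\|^2}. \tag{24}$$

Every call of depth 0 inside the given call starts from a residual of norm at least $\|r\|$. By (8), its value of $\Lambda$ is at least $N\ln(\|r\|^2/\kappa)-\ln L-1$. Applying (19) on all $d$ levels and using $\phi\ge0$, we find

$$g^Nh\ge\frac1{eL}\left(\frac{\|r\|^2}{\kappa}\right)^N\Gamma^{(N+1)d}.$$

Together with (24) this yields

$$\left(\frac g{\|r\|^2}\right)^{N+1}\ge\frac1{4e(1+K)}\left(\frac{\Gamma^d}\kappa\right)^{N+1}\ge\left(\frac{\Gamma^d}{2\kappa}\right)^{N+1}.\qquad\square$$

Each level multiplies the work by $m$. It multiplies the guaranteed gain by $\Gamma>m$, until a fixed reduction is reached.

COROLLARY 7. *Under the assumptions of Theorem 6 let $p=\ln m/\ln\Gamma$, so that $p<1$. A call with $k=m^d\ge\kappa^p$ products satisfies*

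$$\|r\|\le\exp\left(-\frac{k}{30\,m\,(1+\tau^2)\,\kappa^p}\right)\|\tilde r\| . \tag{25}$$

*For $\tau=0$ and $m=2$ this holds with $p<0.99$.*

*Proof.* Let $d_0=\lceil\ln\kappa/\ln\Gamma\rceil$. Then $d_0\le d$ and $m^{d_0}\le m\kappa^p$. The call contains $m^{d-d_0}\ge k/(m\kappa^p)$ calls of depth $d_0$. By (23), each of them divides the squared residual norm by at least

$$1+\frac1{14(1+\tau^2)}\ge\exp\frac1{15(1+\tau^2)} .$$

The line searches at higher levels do not increase the norm. This proves (25). Finally, $\ln2/(\ln2+5/704)=0.9898\ldots$ $\square$

For fixed $m$ and $\tau$, the cascade therefore gains one digit with $O(\kappa^p)$ products and $O(1+\log\kappa)$ vectors. None of $\mu$, $L$ and $\tau$ has to be known. The statement covers the energy norm of the error, the Euclidean residual and the Euclidean error, under the respective assumptions of Table 1.

## 5. Comparison with other Krylov methods.

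Two standard examples mark the scope of Corollary 7. In both we take $Z=A$ and $P=I$, so the norm is Euclidean. After $k$ products the iterate of the cascade lies in $\tilde x+\operatorname{span}(\tilde r,\dots,A^{k-1}\tilde r)$.

### 5.1. Restarted methods.

The first example is the one behind the sharpness of the Chebyshev bound; see Greenbaum [7]. Let $\kappa>1$. Let $\psi$ be the Chebyshev polynomial of degree $\sigma$ for $[1,\kappa]$, scaled so that $\psi(0)=1$. Let $A$ be diagonal, with the extreme points $\lambda_0<\dots<\lambda_\sigma$ of $\psi$ as its entries. Choose the components of $\tilde r$ so that

$$\tilde r_i^{\,2}=\Big(\lambda_i\prod_{j\ne i}|\lambda_i-\lambda_j|\Big)^{-1}.$$

Divided differences of order $\sigma$ annihilate polynomials of lower degree. Hence $\psi(A)\tilde r$ is orthogonal to $A\tilde r,\dots,A^\sigma\tilde r$, and it is the GMRES residual after $\sigma$ steps. The moduli of all components are multiplied by the same factor

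$$\frac1{T_\sigma\left(1+\frac2{\kappa-1}\right)}\ge\exp\left(-\frac{2\sigma^2}{\kappa-1}\right).$$

So the same polynomial recurs after every restart.

Restarted GMRES with $O(\log\kappa)$ vectors therefore needs $\Omega(\kappa/\log\kappa)$ products per digit in the worst case. The cascade needs asymptotically fewer with storage of the same order. Taking $\sigma=k$ also shows that no bound of the form (25) holds with $p<\frac12$.

### 5.2. The sector condition.

Let $\kappa>2$ and $\theta=1-2/\kappa$. Put $A=I-\theta J$, where $J$ is the downward shift matrix. Then

$$y^TAy\ge(1-\theta)\|y\|^2,\qquad\|Ay\|^2\le2y^TAy,$$

so (4) holds with $L/\mu=\kappa$.

Let $\tilde r$ be the first unit vector and let $k<n$. The vector $w=(1,\theta^{-1},\dots,\theta^{-k},0,\dots,0)^T$ is orthogonal to the first $k$ columns of $A$. Every residual from the $k$-th Krylov space thus has $w^Tr=1$, and

$$\|r\|\ge\frac1{\|w\|}\ge\sqrt{1-\theta^2}\left(1-\frac2\kappa\right)^k .$$

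Since $k$ and $\kappa$ may be arbitrarily large, no method working in these spaces satisfies a bound like (25) with a constant and an exponent $p<1$ that are both independent of $\tau$.

## 6. Conclusion.

Nesting alone improves the order of convergence of minimizing methods with one search direction, provided the field of values of $B$ lies in a fixed sector of half-angle less than $\pi/2$. The proof needs no accuracy requirement for the inner iterations. It uses the position of one mean residual per call, which prevents the line searches from being ineffective on all levels while the inner calls remain balanced.

The result concerns the order of convergence only. With the present constants, (25) improves on the classical steepest descent bound only for extremely large $\kappa$. For $\tau>0$ the proved exponent is very close to 1. Conjugate gradients remain the better method for symmetric positive definite systems.

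Two questions remain open. The best exponent for $\tau=0$ and $m=2$ is known only to lie between $\frac12$ and $0.99$. Also, the proof does not cover cascades that minimize over several inner directions at once, because the weights in (10) may then be negative.

## REFERENCES

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11:1–16, 1959.

[2] J.M. Altschuler and P.A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.

[3] O. Axelsson and P.S. Vassilevski. A black box generalized conjugate gradient solver with inner iterations and variable-step preconditioning. *SIAM J. Matrix Anal. Appl.*, 12:625–644, 1991.

[4] T.M. Cover and J.A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

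[5] M. Eiermann, W. Niethammer, and R.S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.*, 47:505–533, 1985.

[6] G.E. Forsythe and T.S. Motzkin. Acceleration of the optimum gradient method. Preliminary report. *Bull. Amer. Math. Soc.*, 57:304–305, 1951.

[7] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33:181–194, 1979.

[8] B. Grimmer, K. Shu, and A.L. Wang. Accelerated gradient descent via long steps. arXiv:2309.09961, 2023.

[9] S. Güttel and L. Nyman. Flexible GMRES converges in two phases. arXiv:2604.27971, 2026.

[10] A.V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, 29:1267–1280, 2007.

[11] Y. Notay. Flexible conjugate gradients. *SIAM J. Sci. Comput.*, 22:1444–1460, 2000.

[12] Y. Notay and P.S. Vassilevski. Recursive Krylov-based multigrid cycles. *Numer. Linear Algebra Appl.*, 15:473–487, 2008.

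[13] Y. Saad. A flexible inner-outer preconditioned GMRES algorithm. *SIAM J. Sci. Comput.*, 14:461–469, 1993.

[14] B.V. Shah, R.J. Buehler, and O. Kempthorne. Some algorithms for minimizing a function of several variables. *J. Soc. Indust. Appl. Math.*, 12:74–92, 1964.

[15] M.V. Solodov and B.F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7:323–345, 1999.

[16] G. Starke. Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems. *Numer. Math.*, 78:103–117, 1997.

[17] H.A. van der Vorst and C. Vuik. GMRESR: a family of nested GMRES methods. *Numer. Linear Algebra Appl.*, 1:369–386, 1994.

[18] R. Weiss. Orthogonalization methods. Interner Bericht 52/94, Rechenzentrum der Universität Karlsruhe, 1994.
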